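\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Meka}{\textsc{Meka}}
\newcommand{\sgd}{\textsc{SGD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Exact Curvature Can Drive Gradient Filters\\ to the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient filter \Meka{} carries past gradients forward with exact Hessian-vector products. On noisy quadratics it converges at rate $O(1/t)$ with a constant step size $\alpha$. Its designers conjectured that on neural networks it drifts into regions of high curvature and high variance. We prove that such a drift occurs when the noisy quadratic is overparameterized. Our setting is least squares with a homogeneous polynomial model, small targets, and bounded isotropic label noise of size $s\to0$, which corresponds to a large initialization. We assume that the Hessian noise at the initial point is spread over enough flat directions, and that the model and target satisfy regularity conditions. The filter then fits the target and, after $s^{-2}$ steps up to logarithmic factors, reaches any prescribed sharpness below $2/\alpha$ at negligible loss. This holds for the scalar Kalman gain and for ROOT-SGD. We verify the assumptions for two-layer linear networks with an orthogonal zero-output initialization and at least five inputs and outputs, including cases where \sgd{} provably does not sharpen. With Gauss--Newton products in place of exact ones, the $O(1/t)$ rate holds for a time exponential in the inverse size of the targets.
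\end{abstract}

\section{Introduction}

Averaging old stochastic gradients reduces noise, provided that they are corrected for the movement of the parameters. \citet{chen2020} make this correction with exact Hessian-vector products and let a Kalman filter choose the averaging weights. Their method, \Meka{}, has no momentum parameter, and they prove that it converges at rate $O(1/t)$ with a constant step size on noisy quadratics. On deep networks it brought no clear gain. They hypothesized that it tends to enter high-curvature, high-variance regions which \sgd{} avoids, and left the reason open.

We prove a version of this hypothesis and identify its cause. We change the noisy quadratic in one respect: the output is a homogeneous polynomial in the parameters, as in a two-layer linear network, so the minimizers form a curved set. We work at large initialization, where a network is closest to its linearization and one would expect the quadratic analysis to be most reliable. The filter does settle near its starting point at first. Later it starts moving again, and it travels along the minimizers until the sharpness is as close as we like to the stability threshold $2/\alpha$.

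Two effects are responsible. The exact per-sample Hessian contains a noise term that acts along the minimizers. No curvature damps the velocity in these directions, so this noise can amplify it exponentially once the gain is small. In addition, any motion along a cone of minimizers turns into outward motion, toward larger weights and higher curvature. The noise term is absent from the Gauss--Newton matrix, which gives a simple repair.

The sharpening result is asymptotic in the noise level. It concerns a fixed step size, scalar gains and label noise, and it needs Assumptions~\ref{ass:model}--\ref{ass:target} below. It does not cover ReLU networks or the adaptive step sizes with which \citet{chen2020} observed the effect.

\section{Gradient Filtering for Overparameterized Models}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

\subsection{The Overparameterized Noisy Quadratic}

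Let $h:\R^d\to\R^n$ map parameters to outputs. At step $t$ we observe the loss
\begin{equation}\label{eq:model}
\tilde f(\theta,\xi_t)=\tfrac12|h(\theta)-\xi_t|^2,\qquad \xi_t=Y+s\zeta_t .
\end{equation}
The $\zeta_t$ are independent draws from a fixed bounded distribution with mean zero and identity covariance. Put $r=h(\theta)-Y$. Up to a constant, the expected loss is $f=\frac12|r|^2$. For an invertible linear $h$ this is a noisy quadratic as in \citet{chen2020}.

Let $J$ be the Jacobian of $h$, let $S^i=\nabla^2h_i$, and let $S(v)=\sum_iv_iS^i$. Then
\begin{equation}\label{eq:derivs}
\nabla\tilde f=J^T(r-s\zeta),\qquad \nabla^2\tilde f=J^TJ+S(r-s\zeta).
\end{equation}
We call $\lambda(\theta)=\|J(\theta)\|^2$ the \emph{sharpness}. At zero loss it is the largest eigenvalue of $\nabla^2f$. The largest eigenvalue of the gradient covariance is $s^2\lambda(\theta)$, so curvature and variance rise together.

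\subsection{The Filter}

Let $g_t=\nabla\tilde f(\theta_t,\xi_t)$ and $m_0=g_0$. For $t\ge1$,
\begin{equation}\label{eq:filter}
\delta_{t-1}=-\alpha m_{t-1},\qquad \theta_t=\theta_{t-1}+\delta_{t-1},\qquad
m_t=(1-K_t)(m_{t-1}+B_t\delta_{t-1})+K_tg_t .
\end{equation}

\paragraph{The transport}
is $B_t=\int\nabla^2\tilde f(\theta_{t-1}+u\delta_{t-1},\xi_t)\,\nu(du)$, for a probability measure $\nu$ on $[0,1]$. \Meka{} uses the point mass at $1$. The uniform measure gives the gradient difference $\nabla\tilde f(\theta_t,\xi_t)-\nabla\tilde f(\theta_{t-1},\xi_t)$.

\paragraph{The gain}
$K_t\in[0,1]$ is a function of $\xi_0,\dots,\xi_{t-1}$. We allow two kinds, with a constant $C_0\ge1$ independent of $s$. A \emph{scheduled gain} is any rule with
\[
\frac1{t+1}\le K_t\le\frac{C_0}{t+C_0}.
\]
A \emph{Kalman gain} is given by $P_0=\sigma_0$ and
\begin{equation}\label{eq:kalman}
K_t=\frac{P_{t-1}+q_t}{P_{t-1}+q_t+\sigma_t},\qquad P_t=(1-K_t)(P_{t-1}+q_t).
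\end{equation}
We require that, after division by a common constant, the variance estimates satisfy $C_0^{-1}\le\sigma_t\le C_0$ and $0\le q_t\le C_0|\delta_{t-1}|^2$ while the iterates are in the region $\Omega$ of \eqref{eq:omega}.

Under Assumption~\ref{ass:model}, the true variances $\sigma_t=s^2|J(\theta_t)|^2/d$ and $q_t=s^2\sum_i|S^i(\theta_t)\delta_{t-1}|^2/d$ qualify. They give scalar \Meka{} with exact variances. Gradient differences with $K_t=1/(t+1)$ give ROOT-SGD \citep{li2022root} with a constant step size and no burn-in.

\section{Related Work}

The closest work is \citet{chen2020}, whose method is an explicit form of the gradient transport of \citet{arnold2019}. Recursions of the form \eqref{eq:filter} find approximate stationary points at the optimal rate \citep{cutkosky2019,tran2022}. Those analyses keep the gain above a multiple of $\alpha^2$, and they do not ask which minimizer is reached. With gain $1/t$, ROOT-SGD is statistically efficient on strongly convex problems \citep{li2022root}. \citet{defazio2019} document the poor empirical performance of variance reduction on deep networks.

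Near a manifold of minimizers, \sgd{} with isotropic label noise reduces a measure of sharpness \citep{blanc2020,damian2021,li2022zero}. Related results hold for momentum \citep{cowsik2022} and Adam \citep{li2025adam}. The motion in those works is a slow drift caused by fluctuations normal to the manifold. Here it is an instability of the velocity along the manifold. For steepest descent in classification, \citet{li2026} show that variance reduction restores the max-margin bias of the full-batch method. In our setting full-batch gradient descent stops next to its starting point, while the variance-reduced method leaves. The term ``edge of stability'' is from \citet{cohen2021}.

Several of our tools are classical. Logarithmic Lyapunov functions for multiplicative noise go back to \citet{khasminskii2012}. The inequality in Assumption~\ref{ass:spread} is the trace condition that \citet{peres2013} use to prove transience of random walks. Our bound for \sgd{} uses the balance matrix of \citet{du2018}. Gauss--Newton products are a standard substitute for Hessian-vector products \citep{schraudolph2002}.

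\section{The Filter Climbs to High Curvature and High Variance}

The model, the initial point and the step size are fixed. We let $s\to0$, and $Y$ may depend on $s$.

\begin{assumption}[Model]\label{ass:model}
The map $h$ is a homogeneous polynomial of degree $L\ge2$, and $J(\theta)\ne0$ for $\theta\ne0$. The initial point has $h(\theta_0)=0$, and $J(\theta_0)$ has rank $n$.
\end{assumption}

Multiplying $\theta_0$ by $\kappa$ and $\alpha$ by $\kappa^{2-2L}$ is equivalent to dividing the targets by $\kappa^L$. Small targets therefore describe a large initialization, the lazy regime of \citet{chizat2019}.

Let $\Pi(\theta)$ be the orthogonal projection onto $\ker J(\theta)\cap\theta^\perp$. At $\theta_0$ these are the flat directions orthogonal to the radial one. For a step $w$, define
\[
Q_\theta(w)=\sum_{i=1}^n(\Pi S^iw)(\Pi S^iw)^T .
\]
Up to the factor $s^2$, this is the covariance of the Hessian-vector product in those directions.

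\begin{assumption}[Spread of the Hessian noise]\label{ass:spread}
For every nonzero $w\perp\theta_0$, we have $\tr Q_{\theta_0}(w)>2\|Q_{\theta_0}(w)\|$.
\end{assumption}

Fix any level $\Lambda$ with $\lambda(\theta_0)<\Lambda<2/\alpha$, and put
\begin{equation}\label{eq:omega}
\Omega=\{\theta:\ |\theta|>|\theta_0|/2,\ \lambda(\theta)<\Lambda\}.
\end{equation}
This set is bounded, since Assumption~\ref{ass:model} makes $\lambda(\theta)$ comparable to $|\theta|^{2L-2}$.

\begin{assumption}[Target]\label{ass:target}
There is $b\in(0,\frac12]$ such that, for all small $s$, we have $|Y|\le s^b$ and
\[
f+|\ip hr|\le s^b|\nabla f|\qquad\text{at every }\theta\in\Omega\text{ with }f(\theta)\le s^{2-b}.
\]
\end{assumption}

Since $\ip\theta{\nabla f}=L\ip hr$, this says that the minimizers nearly form a cone. It holds in the following two general cases, and Section~\ref{sec:linear} gives a third.

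\begin{proposition}\label{prop:target}
Under Assumption~\ref{ass:model}, Assumption~\ref{ass:target} holds if $Y=0$. It also holds if $|Y|=O(s^\gamma)$ for some $\gamma>0$ and $J$ has rank $n$ at every nonzero point of $\{h=0\}$.
\end{proposition}

The recent movement of the filter is measured by
\[
Z_0=0,\qquad Z_t=(1-K_t)\big(Z_{t-1}+|\delta_{t-1}|^2\big).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model}--\ref{ass:target} hold, with $\lambda(\theta_0)<\Lambda<2/\alpha$. Run \eqref{eq:filter} on \eqref{eq:model} with any $\nu$ and a Kalman or scheduled gain. Let $T$ be the first time at which $\lambda(\theta_t)\ge\Lambda$. With probability tending to one as $s\to0$,
\begin{enumerate}
\item[(i)] $s^{-2}\le T\le s^{-2}\log^2(1/s)$;
\item[(ii)] $\sum_{s^{-2}\le t\le T}f(\theta_t)\le s^{b/2}$;
\item[(iii)] $\big|\,|\theta_t|^2-|\theta_0|^2-2\sum_{k<t}Z_k\big|\le s^{b/3}$ for all $t\le T$.
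\end{enumerate}
\end{theorem}

By (ii), even the cumulative loss over the climb tends to zero. By (iii), the norm of the weights only increases, up to a vanishing error. A smaller fixed step size does not prevent the climb, and it raises the sharpness that is reached.

\paragraph{The mechanism}
The proof in Appendix~\ref{app:proofs} makes two approximations precise. For $t\gg s^{-2}$, and as long as the filter is nearly at rest, the flat component $x_t=\Pi(\theta_t)m_t$ obeys
\[
x_{t+1}\approx x_t+\alpha s\,\Pi S(\zeta_{t+1})m_t .
\]
Assumption~\ref{ass:spread} makes $\log|x_t|$ grow at a rate of order $s^2$, which exceeds the damping $K_t$. So the filter cannot stay at rest. Next, by homogeneity, $g_t$ and $B_t\delta_{t-1}$ are almost orthogonal to $\theta_t$. Hence
\[
\ip{\theta_t}{m_t}\approx(1-K_t)\big(\ip{\theta_{t-1}}{m_{t-1}}-|\delta_{t-1}|^2/\alpha\big),
\]
so that $\ip{\theta_t}{m_t}\approx-Z_t/\alpha$. Every step, whatever its direction, leaves an outward velocity in the filter's memory.

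\section{Two-Layer Linear Networks}\label{sec:linear}

Let $h(U,W)=UW^T$, with $U\in\R^{n_1\times k}$ and $W\in\R^{n_2\times k}$. This is a two-layer linear network on whitened inputs, and its sharpness is $\|U\|^2+\|W\|^2$. For any width $k\ge n_1+n_2$, take an initialization with
\begin{equation}\label{eq:init}
U_0U_0^T=I,\qquad W_0W_0^T=I,\qquad U_0W_0^T=0 .
\end{equation}

\begin{proposition}\label{prop:linear}
Let $n_1,n_2\ge5$, and assume \eqref{eq:init}. Suppose that $Y=0$, or that $Y=s^\gamma y$ with $\gamma\in(0,1)$ and a fixed matrix $y$ of full rank. Then Assumptions~\ref{ass:model}--\ref{ass:target} hold, so Theorem~\ref{thm:main} applies whenever $2<\Lambda<2/\alpha$.
\end{proposition}

After rescaling, the second case has a fixed target $y$, a large initialization, and a noise level that is any negative power of the initialization scale.

\paragraph{\sgd{} does not climb}
The next bound holds for every sequence of small targets.

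\begin{proposition}\label{prop:sgd}
Assume \eqref{eq:init} and $\alpha<1$. There are $c,C>0$ such that, if $|\xi_t|\le\varepsilon\le c$ for all $t$, then \sgd{} with step size $\alpha$ satisfies
\[
\lambda(\theta_t)\le2+C(\varepsilon^{4/3}+t\varepsilon^{8/3})\qquad\text{for all }t\le c\,\varepsilon^{-8/3}.
\]
\end{proposition}

Take $Y=0$, or $\gamma\in(\frac34,1)$, in Proposition~\ref{prop:linear}. Give both methods the same initial point, step size and samples, and run them for $s^{-2}\log^2(1/s)$ steps. The sharpness of \sgd{} never exceeds $2+o(1)$, while that of the filter reaches $\Lambda$ with probability tending to one.

\section{A Practical Repair}

The instability comes from the term $S(r-s\zeta)$ in \eqref{eq:derivs}. Dropping it leaves the Gauss--Newton matrix $J^TJ$, which does not depend on the labels. Then $q_t=0$, and with constant $\sigma_t$ the Kalman gain is $1/(t+1)$. The following result needs no homogeneity.

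\begin{theorem}\label{thm:gn}
Let $h$ be twice continuously differentiable, with $h(\theta_0)=0$, $J(\theta_0)$ of rank $n$, and $\alpha\lambda(\theta_0)<2$. Run \eqref{eq:filter} with $B_t=J(\theta_t)^TJ(\theta_t)$ and $K_t=1/(t+1)$. There are $c,C>0$ such that, if $|\xi_t|\le\varepsilon$ for all $t$, then
\[
\Big|h(\theta_t)-\frac1{t+1}\sum_{k=0}^t\xi_k\Big|\le\frac{C\varepsilon}{t+1},\qquad
|\theta_t-\theta_0|\le C\varepsilon\log(t+2),
\]
for all $t$ with $\log(t+2)\le c/\varepsilon$.
\end{theorem}

Thus the output follows the sample mean of the targets. In model \eqref{eq:model} this gives $\E f(\theta_t)=(1+o(1))\,ns^2/(2t)$ for $t\gg\varepsilon^2/s^2$ within the stated horizon. In the setting of Theorem~\ref{thm:main}, the repaired filter stays within $o(1)$ of $\theta_0$ for any number of steps polynomial in $1/s$.

\section{Conclusion}

In the homogeneous models studied here, a gradient filter with exact transport and a fixed step size leaves the minimizer it has found and climbs to the edge of stability. The cause is Hessian noise along flat directions, which the noisy quadratic does not have. Gauss--Newton transport removes it. Whether the same climb occurs for ReLU networks, for targets of order one, or with adaptive step sizes remains open.

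\appendix

\section{Proofs}\label{app:proofs}

Constants $c,C>0$ may change from line to line and do not depend on $s$, $\varepsilon$ or $t$. A subscript $t$ on $f,h,r,J,S$ denotes evaluation at $\theta_t$. We use Euler's identities $J\theta=Lh$ and $S(v)\theta=(L-1)J^Tv$. We also use the bound
\begin{equation}\label{eq:conv}
\sum_{k=0}^t(1-c)^{t-k}(k+1)^{-p}\le C(t+1)^{-p}\qquad(p\ge0),
\end{equation}
which follows by splitting the sum at $t/2$.

\subsection{Proof of Theorem~\ref{thm:main}}

Take $s$ small, and set
\[
\ell=\log(1/s),\qquad \iota=\log\ell,\qquad t_0=\lceil\iota^2/s^2\rceil,\qquad t_1=\lfloor\ell^2/(2s^2)\rfloor .
\]
The notation $\tO$ hides powers of $\ell$. Let $\beta_t=1-K_t$ and $\pi_{k,t}=\prod_{j=k+1}^t\beta_j$. Then
\[
Z_t=\sum_{k<t}\pi_{k,t}|\delta_k|^2,\qquad Z_t\ge\pi_{k,t}Z_k\quad(k\le t).
\]
Let $\mathcal F_t$ be generated by $\zeta_0,\dots,\zeta_t$. The quantities $\theta_t,K_t,Z_t$ are predictable, that is, $\mathcal F_{t-1}$-measurable. Choose $R$ with $|\theta|\le R$ on $\Omega$, and let
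\[
\tau=\min\Big\{t:\ \theta_t\notin\Omega,\ \text{ or }\ \sum_{k\le t}Z_k>R^2,\ \text{ or }\ t=2t_1\Big\}.
\]
Lemma~\ref{lem:gain} below shows that, for $1\le t<\tau$ and $0\le k\le t$,
\begin{equation}\label{eq:gain}
\frac ct\le K_t\le C\Big(\frac1t+Z_t\Big),\qquad
c\Big(\frac{k+1}{t+1}\Big)^C\le\pi_{k,t}\le C\,\frac{k+1}{t+1}.
\end{equation}
We apply the concentration bound of Lemma~\ref{lem:conc} to three martingale difference sequences, one in each of Steps 1--3. Let $\mathcal E$ be the event that all three bounds hold, so that $\mathbb P(\mathcal E)\to1$. Steps 1--4 take place on $\mathcal E$.

The rows of $J(\theta_0)$ and $\theta_0^T$ are linearly independent, because $J(\theta_0)\theta_0=0$. By continuity, compactness and homogeneity, there is $\varrho>0$ with the following property. Suppose that $|\theta_0|/4\le|\theta|\le2R$ and that the angle between $\theta$ and $\theta_0$ is at most $2\varrho$. Then the matrix with rows $J(\theta)$ and $\theta^T$ has smallest singular value at least $c$, the map $\Pi$ is smooth at $\theta$, and
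\begin{equation}\label{eq:spread}
\tr Q_\theta(w)-2\|Q_\theta(w)\|\ge c|w|^2\qquad\text{for all }w\perp\theta .
\end{equation}
Let $\mathcal B$ be the set of $\theta\in\Omega$ whose angle with $\theta_0$ is less than $\varrho$.

\paragraph{Step 1: Basic estimates.}
Let $e_t=m_t-\nabla f_t$. Write $\bar S_t$ and $\bar H_t$ for the $\nu$-averages of $S$ and $\nabla^2f$ over the step from $\theta_{t-1}$ to $\theta_t$. Then $e_t=\beta_t(e_{t-1}+E_t)+X_t$, where
\[
E_t=\bar H_t\delta_{t-1}-(\nabla f_t-\nabla f_{t-1}),\qquad
X_t=-s\big(K_tJ_t^T\zeta_t+\beta_t\bar S_t(\zeta_t)\delta_{t-1}\big),
\]
and $e_0=X_0=-sJ_0^T\zeta_0$. For $t<\tau$ we have $|E_t|\le C|\delta_{t-1}|^2$, so these terms contribute at most $CZ_t$ to $e_t$. The $X_k$ are martingale differences bounded by $Cs(K_k+\beta_k|\delta_{k-1}|)$, where $K_0=1$ and $\delta_{-1}=0$. By \eqref{eq:gain} and $\pi_{k,t}Z_k\le Z_t$,
\[
\sum_{k\le t}\pi_{k,t}^2\big(K_k^2+\beta_k^2|\delta_{k-1}|^2\big)
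\le\frac C{t+1}+CZ_t\sum_{k\le t}Z_k+Z_t .
\]
Lemma~\ref{lem:conc} therefore gives
\begin{equation}\label{eq:error}
|e_t|^2\le C\iota s^2\Big(\frac1{t+1}+Z_t\Big)+CZ_t^2\qquad(t<\tau).
\end{equation}

Fix $\Lambda'\in(\Lambda,2/\alpha)$. Suppose that $\lambda(\theta_t)<\Lambda$ and that $|r_t|$ and $|e_t|$ are below a small constant. Then $\nabla^2f\preceq\Lambda'I$ along the next step, so
\[
f_{t+1}\le f_t-\alpha(1-\alpha\Lambda'/2)|m_t|^2+\alpha\ip{e_t}{m_t}.
\]
By Young's inequality and $|\nabla f_t|^2\le2|m_t|^2+2|e_t|^2$,
\begin{equation}\label{eq:descent}
f_{t+1}\le f_t-c|\delta_t|^2-c|\nabla f_t|^2+C|e_t|^2 .
\end{equation}
In each use below, the required smallness follows inductively from the bound being proved. On $\mathcal B$ we have $|\nabla f|^2\ge cf$, and so
\begin{equation}\label{eq:pl}
f_{t+1}\le(1-c)f_t+C|e_t|^2\qquad(\theta_t\in\mathcal B).
\end{equation}

Finally, \eqref{eq:derivs} and \eqref{eq:filter} give, for $1\le t<\tau$,
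\begin{equation}\label{eq:m}
\begin{split}
m_t={}&\beta_t(I-\alpha J_{t-1}^TJ_{t-1})m_{t-1}+\alpha\beta_tS_{t-1}(s\zeta_t-r_{t-1})m_{t-1}\\
&+K_tJ_t^T(r_t-s\zeta_t)+O(|m_{t-1}|^2).
\end{split}
\end{equation}
On $\mathcal B$ we have $\|I-\alpha JJ^T\|\le1-c$. Multiplying \eqref{eq:m} by $J_t$ shows that, if $\theta_{t-1}\in\mathcal B$, then
\begin{equation}\label{eq:normal}
|J_tm_t|\le(1-c)|J_{t-1}m_{t-1}|+C(s+|r_{t-1}|+|m_{t-1}|)|m_{t-1}|+CK_t(s+|r_t|).
\end{equation}

\paragraph{Step 2: The filter first settles.}
We show by induction that, for all $t\le t_0$,
\begin{equation}\label{eq:settle}
t<\tau\qquad\text{and}\qquad u_t:=(t+1)|m_t|\le s^{b/2}.
\end{equation}
This holds at $t=0$, since $|m_0|\le Cs^b$. Assume it at all times before $t$. For $k\le t$, \eqref{eq:gain} and $Z_t\le Z_{t-1}+|\delta_{t-1}|^2$ give
\begin{equation}\label{eq:early}
|\theta_k-\theta_0|\le Cs^{b/2}\ell,\qquad Z_k\le\frac{Cs^b\ell}{k+1}.
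\end{equation}
Hence $t<\tau$, and these iterates lie in $\mathcal B$. Apply \eqref{eq:error} and \eqref{eq:pl}, and then \eqref{eq:normal}, each time with \eqref{eq:conv}. For $k\le t$ this yields
\begin{equation}\label{eq:early2}
|r_k|\le Cs\sqrt{\frac{\iota}{k+1}}+\frac{Cs^b\ell}{k+1},\qquad |J_km_k|\le\frac{Cs^b\ell}{k+1}.
\end{equation}
In particular, $\sum_{k\le t}|r_k|\le C\iota^{3/2}$.

Let $N_k$ be the orthogonal projection onto $\ker J_k$. Then $N_0m_0=0$, and \eqref{eq:m} gives
\[
N_km_k=\beta_kN_{k-1}m_{k-1}+\alpha s\beta_kN_{k-1}S_{k-1}(\zeta_k)m_{k-1}
+O\big(|r_{k-1}||m_{k-1}|+|m_{k-1}|^2\big).
\]
Unroll this recursion and apply Lemma~\ref{lem:conc} to the second term. With \eqref{eq:gain} and $|m_t|\le|N_tm_t|+C|J_tm_t|$, we obtain
\[
u_t\le Cs^b\ell+C\sum_{k<t}|r_k|u_k+C\Big(\iota s^2\sum_{k<t}u_k^2\Big)^{1/2}.
\]
By Cauchy--Schwarz,
\[
u_t^2\le Cs^{2b}\ell^2+C\sum_{k<t}\big(\iota^{3/2}|r_k|+\iota s^2\big)u_k^2 .
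\]
The same inequality holds at all earlier times. Gr\"onwall's inequality gives $u_t^2\le Cs^{2b}\ell^2e^{C\iota^3}\le s^b$, which proves \eqref{eq:settle}. At time $t_0$ we have
\begin{equation}\label{eq:t0}
|r_{t_0}|\le Cs^2\iota^{-1/2},\qquad |m_{t_0}|+Z_{t_0}\le Cs^{2+b/2}.
\end{equation}

\paragraph{Step 3: All movement becomes outward movement.}
Let $D_t=\sum_{t_0\le k<t}|\delta_k|^2$, so that $Z_t\le s^2+D_t$ for $t\ge t_0$. Summing \eqref{eq:descent} and using \eqref{eq:error} gives
\[
f_t+cD_t\le C\iota\ell s^2+C\sum_{t_0\le k<t}Z_kD_k\qquad(t_0\le t\le\tau).
\]
Since $\sum_{k<\tau}Z_k\le R^2$, Gr\"onwall's inequality shows that $f_t$, $D_t$ and $Z_t$ are $\tO(s^2)$ in this range. For $t_0\le t<\tau$, the same then holds for $K_t$ and $|e_t|$. It follows that $\sum|\nabla f_t|^2=\tO(s^2)$, where the sum is over $t_0\le t<\tau$. There are $\tO(s^{-2})$ terms, so Cauchy--Schwarz and Assumption~\ref{ass:target} give
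\begin{equation}\label{eq:sums}
\sum_{t_0\le t<\tau}\big(|m_t|+|\nabla f_t|\big)=\tO(1),\qquad
\sum_{t_0\le t<\tau}\big(f_t+|\ip{h_t}{r_t}|\big)=\tO(s^b).
\end{equation}

We next show that the steps lie almost in $\ker J$. On $\Omega$,
\[
|(I-\alpha J^TJ)m|^2\le|m|^2-\alpha(2-\alpha\Lambda)|Jm|^2 .
\]
For $t_0<t<\tau$, the terms of \eqref{eq:m} after the first are $\tO(s)|m_{t-1}|+\tO(s^3)$. Squaring \eqref{eq:m} and summing therefore gives
\begin{equation}\label{eq:Jdelta}
\sum_{t_0<t<\tau}|J_{t-1}\delta_{t-1}|^2=\tO(s^3).
\end{equation}
This does not require $J$ to have full rank along the path.

Fix $t_0<t<\tau$, and write $\delta=\delta_{t-1}$ and $\omega_t=|J_{t-1}\delta|^2+s^b|\delta|^2$. Along this step $|h|\le Cs^b$, and $|\delta|=\tO(s)$. Taylor's formula gives
\[
\ip\delta{e_{t-1}}=-|\delta|^2/\alpha-\ip\delta{\nabla f_{t-1}}=-|\delta|^2/\alpha-(f_t-f_{t-1})+O(\omega_t).
\]
Up to a constant, $f=\frac12|h|^2-\ip Yh$ is a sum of forms of degrees $2L$ and $L$. Hence
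\[
\nabla^3f(\theta)[\theta,\delta,\delta]=(2L-2)\big(|J\delta|^2+\delta^TS(h)\delta\big)-(L-2)\,\delta^TS(Y)\delta .
\]
This is $O(\omega_t)$ at every point of the step, and replacing the first argument by $\theta_t$ costs $O(|\delta|^3)$. Since $E_t$ is a difference of two averages of $\nabla^2f\,\delta$ over the step, $\ip{\theta_t}{E_t}=O(\omega_t)$.

Define $\chi_t=\ip{\theta_t}{e_t}+Z_t/\alpha+f_t$. The recursions for $e_t$ and $Z_t$ now give
\[
\chi_t=\beta_t\chi_{t-1}+K_tf_t+O(\omega_t)+\ip{\theta_t}{X_t}.
\]
By \eqref{eq:t0} and $\ip\theta e=\ip\theta m-L\ip hr$, we have $\chi_{t_0}=O(s^{2+b/2})$. By \eqref{eq:sums} and \eqref{eq:Jdelta}, $\sum(K_tf_t+\omega_t)=\tO(s^{2+b})$. Euler's identities give the predictable bound
\[
|\ip{\theta_t}{X_t}|\le Cs\big(K_t|h_t|+|J_{t-1}\delta|+|\delta|^2\big),
\]
and the squares of these bounds sum to $\tO(s^{4+2b})$ over $t_0<t<\tau$. Lemma~\ref{lem:conc} yields $\chi_t=\tO(s^{2+b/2})$. Therefore
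\begin{equation}\label{eq:radial}
\ip{\theta_t}{m_t}=-Z_t/\alpha-f_t+L\ip{h_t}{r_t}+\tO(s^{2+b/2})\qquad(t_0\le t<\tau).
\end{equation}
Sum the identity $|\theta_{t+1}|^2=|\theta_t|^2-2\alpha\ip{\theta_t}{m_t}+|\delta_t|^2$, using \eqref{eq:sums} and \eqref{eq:radial}. With \eqref{eq:early} for the times before $t_0$, we get
\begin{equation}\label{eq:norm}
|\theta_t|^2=|\theta_0|^2+2\sum_{k<t}Z_k+\tO(s^{b/2})\qquad(t\le\tau).
\end{equation}
In particular $|\theta_\tau|>|\theta_0|/2$. Also $|\theta_\tau|\le R+o(1)$ and $Z_\tau=o(1)$, so $\sum_{k\le\tau}Z_k\le R^2/2+o(1)$. Hence
\[
\tau=\min(T,2t_1)\qquad\text{on }\mathcal E .
\]
On $\mathcal E\cap\{T<2t_1\}$, claim (i) follows from \eqref{eq:settle}, claim (ii) from \eqref{eq:early2}, \eqref{eq:sums} and $f_\tau=\tO(s^2)$, and claim (iii) from \eqref{eq:norm}. It remains to show that the event $\mathcal A=\mathcal E\cap\{T\ge2t_1\}$ has vanishing probability.

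\paragraph{Step 4: A filter that does not climb is nearly at rest.}
Work on $\mathcal A$, and let $t_0\le t\le t_1$. By \eqref{eq:gain}, $Z_k\ge cZ_t$ for $t\le k<2t$. These $Z_k$ sum to at most $R^2$, so $Z_t\le C/t$. Thus $c/t\le K_t\le C/t$, and \eqref{eq:error} gives $|e_t|\le Cs^2\iota^{-1/2}$.

As long as the iterates stay in $\mathcal B$, \eqref{eq:t0} and \eqref{eq:pl} give $|r_t|+|m_t|\le Cs^2\iota^{-1/2}$. Then \eqref{eq:normal} gives $|J_tm_t|\le Cs^{2+b/2}$, and \eqref{eq:radial} gives $\ip{\theta_t}{m_t}\le\tO(s^{2+b/2})$.

On the whole probability space, let $\tau'$ be the first time $t\ge t_0$ at which one of the following $\mathcal F_t$-measurable conditions fails:
\begin{equation}\label{eq:rest}
\begin{gathered}
t<t_1,\qquad\theta_t\in\mathcal B,\qquad |m_t|+|r_t|+K_{t+1}\le s^2\iota^{-1/3},\\
K_{t+1}\ge s^2\ell^{-3},\qquad|J_tm_t|\le s^{2+b/3},\qquad\ip{\theta_t}{m_t}\le s^{2+b/3}.
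\end{gathered}
\end{equation}
We have shown that on $\mathcal A$, either $\tau'=t_1$ or the angle between $\theta_{\tau'}$ and $\theta_0$ is at least $\varrho$.

Write $m_t=a_t\theta_t+w_t$ with $w_t\perp\theta_t$. A step before $\tau'$ changes the angle by at most $C|w_t|$, and on $\mathcal A$ the angle at $t_0$ is $o(1)$. So
\begin{equation}\label{eq:reduce}
\mathbb P(\mathcal A)\le\mathbb P(\tau'=t_1)+\mathbb P\Big(\sum_{t_0\le t<\tau'}|w_t|\ge c\Big).
\end{equation}

\paragraph{Step 5: Rest is unstable.}
This step uses only \eqref{eq:rest}, and does not condition on $\mathcal E$. Fix $t_0\le t<\tau'$, drop the subscript $t$, and mark time $t+1$ with a prime. Let $x=\Pi(\theta)m=\Pi(\theta)w$. Since $\Pi(\theta')g'=0$,
\[
x'=\beta'\,\Psi(m)m,\qquad
\Psi(v)=\Pi(\theta-\alpha v)\Big(I-\alpha\int\nabla^2\tilde f(\theta-u\alpha v,\xi')\,\nu(du)\Big).
\]
The map $\Psi$ is uniformly Lipschitz near zero. By Euler's identities, $\nabla^2\tilde f(\theta,\xi')\theta$ lies in the row space of $J(\theta)$. This space and $\Pi$ are constant along rays, so $\Psi(a\theta)\theta=0$. Consequently
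\[
\Psi(m)m=\Psi(m)w+a\big(\Psi(m)-\Psi(a\theta)\big)\theta=\Psi(0)w+O(|m||w|).
\]
Moreover $\Psi(0)w=x+\alpha\Pi S(s\zeta'-r)w$. By \eqref{eq:rest},
\begin{equation}\label{eq:x}
\Delta:=x'-x=\alpha s\,\Pi S(\zeta')w+o(s^2)|w| .
\end{equation}

The vector $w-x$ is orthogonal to the range of $\Pi$ and to $\theta$. The singular value bound in the choice of $\varrho$ gives
\[
|w-x|\le C|Jw|=C|Jm-aLh|\le Cs^{2+b/3}.
\]
Set $\varphi=s^{3+b/6}$, $\rho=(|x|^2+\varphi^2)^{1/2}$ and $V=\log\rho^2$. Then $|\Delta|\le Cs|w|\le Cs^{b/6}\rho$. Taylor's formula gives
\[
V'-V=\frac{2\ip x\Delta+|\Delta|^2}{\rho^2}-\frac{2\ip x\Delta^2}{\rho^4}+O\Big(\frac{|\Delta|^3}{\rho^3}\Big).
\]
Insert \eqref{eq:x}, and use $|x|\le\min(|w|,\rho)$ and \eqref{eq:spread}:
\begin{equation}\label{eq:drift}
\E[V'-V\mid\mathcal F_t]\ge\frac{\alpha^2s^2\big(\tr Q_\theta(w)-2\|Q_\theta(w)\|\big)-o(s^2)|w|^2}{\rho^2}\ge\frac{cs^2|w|^2}{\rho^2}.
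\end{equation}
Let $I_t$ be the indicator of $|w_t|\ge\varphi$. When $I_t=1$ we have $\rho^2\le2|w|^2$. By convexity, $\rho'-\rho\ge\rho(V'-V)/2$. So \eqref{eq:drift} implies
\[
\E[V'-V\mid\mathcal F_t]\ge cs^2I_t,\qquad \E[\rho'-\rho\mid\mathcal F_t]\ge cs^2|w_t|I_t .
\]
If $\tau'>t_0$, then $\varphi\le\rho_t\le Cs^2\iota^{-1/3}$ for $t_0\le t\le\tau'$. Summing up to $\tau'$ gives
\begin{equation}\label{eq:occupation}
\E\sum_{t_0\le t<\tau'}I_t\le\frac{C\ell}{s^2},\qquad
\E\sum_{t_0\le t<\tau'}|w_t|\le C\iota^{-1/3}+t_1\varphi=o(1).
\end{equation}

It remains to count the times with $I_t=0$. At such a time, $m'$ is the sum of an $\mathcal F_t$-measurable vector and
\[
X_{t+1}=-s\big(K'-\alpha\beta'a(L-1)\big)J(\theta')^T\zeta'+O(s|m|^2+s|w|).
\]
Here we used $\delta=-\alpha(a\theta+w)$ and Euler's identity for $S$. The error is $o(\varphi)$. By \eqref{eq:rest}, $a\le Cs^{2+b/3}$, so the coefficient in parentheses is at least $s^2\ell^{-3}/2$. The projection of $J(\theta')^Tv$ onto $\theta'^\perp$ has norm at least $c|v|$ for every $v$.

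Given $\mathcal F_t$, the event $|w'|<\varphi$ therefore confines $\zeta'$ to a set of diameter $O(\varphi\ell^3/s^3)=o(1)$. The law of $\zeta'$ is fixed and is not a point mass. Hence $\E[I_{t+1}\mid\mathcal F_t]\ge c(1-I_t)$ for $t_0\le t<\tau'$. With \eqref{eq:occupation}, this gives
\[
\E[\tau'-t_0]\le C\Big(1+\E\sum_{t_0\le t<\tau'}I_t\Big)\le\frac{C\ell}{s^2}.
\]
By Markov's inequality, $\mathbb P(\tau'=t_1)\le C/\ell$. The second term of \eqref{eq:reduce} tends to zero by \eqref{eq:occupation}. Thus $\mathbb P(\mathcal A)\to0$. \qed

\begin{lemma}\label{lem:gain}
Both kinds of gain satisfy \eqref{eq:gain}.
\end{lemma}
\begin{proof}
For a scheduled gain, multiply the inequalities $j/(j+C_0)\le\beta_j\le j/(j+1)$.

For a Kalman gain, let $\eta_t=\pi_{0,t}$. Equation~\eqref{eq:kalman} gives
\[
K_t\sigma_t=P_t=\eta_t\sigma_0+\sum_{k=1}^t\pi_{k-1,t}\,q_k .
\]
Hence $c\eta_t\le K_t\le C(\eta_t+Z_t)$. Since $P_{t-1}\le\sigma_{t-1}$ and $|\delta_{t-1}|\le2R$, we also have $\beta_t\ge c$. The identity $\eta_t^{-1}-\eta_{t-1}^{-1}=K_t/\eta_t$ now gives
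\[
\eta_{t-1}^{-1}+c\le\eta_t^{-1}\le(1+CZ_t)\eta_{t-1}^{-1}+C .
\]
As $\sum_{k\le t}Z_k\le R^2$, it follows that $c/(t+1)\le\eta_t\le C/(t+1)$. This implies \eqref{eq:gain}.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $A_k$ be martingale differences in a fixed dimension, with $|A_k|\le b_k\le C$ for $k<\tau$ and predictable $b_k$. With probability $1-O(1/\ell)$, for all $t<\tau$,
\[
\Big|\sum_{k\le t}\pi_{k,t}A_k\Big|^2\le C\iota\Big(s^{10}+\sum_{k\le t}\pi_{k,t}^2b_k^2\Big).
\]
\end{lemma}
\begin{proof}
The event $\{k<\tau\}$ and the number $\eta_k=\pi_{0,k}$ are predictable. Let $M_t$ be one coordinate of $\sum_{k\le t,\,k<\tau}A_k/\eta_k$, and let $v_t=s^{10}+\sum_{k\le t,\,k<\tau}b_k^2/\eta_k^2$. By \eqref{eq:gain}, $s^{10}\le v_t\le s^{-C}$.

By Hoeffding's lemma, $\exp(uM_t-u^2v_t/2)$ is a supermartingale with mean at most one, for each $u\in\R$. By the maximal inequality, it ever exceeds $e^{2\iota}$ with probability at most $\ell^{-2}$. Take a union bound over the coordinates and over $u=\pm2^j$, for integers $|j|\le C\ell$. For each $t$, choosing $|u|$ within a factor of two of $\sqrt{\iota/v_t}$ gives $M_t^2\le C\iota v_t$. Multiply by $\eta_t^2\le1$.
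\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
Let $Y=0$, so that $\ip hr=2f$. The gradient inequality of \citet{loj1963} states that near a zero of a real analytic function $f$, we have $|\nabla f|\ge c|f|^\vartheta$ for some $\vartheta<1$. By compactness, one pair $(c,\vartheta)$ works at all points of $\overline\Omega$ where $f$ is small. There $3f\le Cf^{1-\vartheta}|\nabla f|$, which gives the claim for small $b$.

In the second case, compactness gives $|\nabla f|\ge c|r|$ at all points of $\overline\Omega$ where $|h|$ is small. Thus $f+|\ip hr|\le C(|r|+|Y|)|\nabla f|$, which again gives the claim for small $b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
We have $J^Tv=(vW,v^TU)$ and $JJ^Tv=UU^Tv+vWW^T$. So $\lambda=\|U\|^2+\|W\|^2$, and $JJ^T=2I$ at $\theta_0$. This proves Assumption~\ref{ass:model}.

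For Assumption~\ref{ass:spread}, write $w=(\dot U,\dot W)$ as
\[
\dot U=A_{11}U_0+A_{12}W_0+U_\perp,\qquad \dot W=A_{21}U_0+A_{22}W_0+W_\perp,
\]
where the rows of $U_\perp,W_\perp$ are orthogonal to those of $U_0,W_0$. The condition $w\perp\theta_0$ reads $\tr A_{11}+\tr A_{22}=0$. We have $S(v)w=(v\dot W,v^T\dot U)$. Summing over the standard basis matrices $v$,
\[
\sum_v|S(v)w|^2=n_2|\dot U|^2+n_1|\dot W|^2 .
\]
The projection $\Pi$ removes two orthogonal components. Since $JS(v)w=vA_{22}+A_{11}^Tv$, the row space of $J$ accounts for
\[
\tfrac12\big(n_2|A_{11}|^2+n_1|A_{22}|^2+2\tr A_{11}\tr A_{22}\big)\le\tfrac12\big(n_2|A_{11}|^2+n_1|A_{22}|^2\big).
\]
The radial direction accounts for
\[
\frac{|Jw|^2}{|\theta_0|^2}=\frac{|A_{12}+A_{21}^T|^2}{n_1+n_2}\le\tfrac12\big(n_2|A_{12}|^2+n_1|A_{21}|^2\big).
\]
Hence $\tr Q_{\theta_0}(w)\ge\frac12\min(n_1,n_2)|w|^2\ge\frac52|w|^2$. For any unit vector $x=(x_U,x_W)$,
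\[
\sum_v\ip x{S(v)w}^2=|x_U\dot W^T+\dot Ux_W^T|^2\le\big(|x_U||\dot W|+|\dot U||x_W|\big)^2\le|w|^2 .
\]
So $\|Q_{\theta_0}(w)\|\le|w|^2$, and Assumption~\ref{ass:spread} holds.

For Assumption~\ref{ass:target}, the case $Y=0$ is in Proposition~\ref{prop:target}. Let $Y=s^\gamma y$. Use eigenbases of $UU^T$ and $WW^T$, with eigenvalues $p_i$ and $p_j'$. Then $|h_{ij}|\le(p_i+p_j')/2$, so for every matrix $v$,
\begin{equation}\label{eq:factor}
|J^Tv|^2=\sum_{i,j}(p_i+p_j')v_{ij}^2\ge2\sum_{i,j}|h_{ij}|v_{ij}^2 .
\end{equation}
Taking $v=r$ and using Cauchy--Schwarz gives $|\ip hr|\le C|h|^{1/2}|\nabla f|$.

Choose $b<\min\{\gamma/2,\,2(1-\gamma)/3\}$, and let $\theta\in\Omega$ with $f\le s^{2-b}$. Then $|r|=o(s^\gamma)$, so all $\min(n_1,n_2)$ singular values of $h$ are of order $s^\gamma$. By symmetry assume $n_1\le n_2$. Since $W$ is bounded, the smallest singular value of $U$ is at least $cs^\gamma$. Thus $|\nabla f|\ge|r^TU|\ge cs^\gamma|r|$, and
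\[
f+|\ip hr|\le C\big(s^{1-b/2-\gamma}+s^{\gamma/2}\big)|\nabla f|\le s^b|\nabla f| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Fix $\Lambda\in(2,2/\alpha)$, and argue by induction while $\lambda(\theta_t)<\Lambda$. The stochastic gradient is the gradient of $\frac12|h|^2$ plus an error of size $O(\varepsilon)$. By \eqref{eq:factor}, $|J^Th|^2\ge c|h|^3$. So the argument for \eqref{eq:descent} gives
\[
|h_{t+1}|^2\le|h_t|^2-c|h_t|^3+C\varepsilon^2 .
\]
As $h_0=0$, it follows that $|h_t|\le C\varepsilon^{2/3}$.

Put $G=U^TU-W^TW$ and $M=h-\xi$. The update is $U'=U-\alpha MW$ and $W'=W-\alpha M^TU$. The terms linear in $\alpha$ cancel in $G'$, leaving
\[
G'=G+\alpha^2\big(W^TM^TMW-U^TMM^TU\big)\preceq U^TU-(1-\omega)W^TW,
\]
where $\omega=\alpha^2\|M\|^2=O(\varepsilon^{4/3})$. Suppose that the top eigenvalue $\mu$ of the right-hand side is at least one, with unit eigenvector $x$. Multiplying the eigenvalue equation by $W$ gives
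\[
\big(\mu I+(1-\omega)WW^T\big)Wx=h^TUx .
\]
Thus $|Wx|\le C|h|$, and $\mu=x^TGx+\omega|Wx|^2\le\lambda_{\max}(G)+C\varepsilon^{8/3}$. Since $\lambda_{\max}(G_0)=1$, we get $\lambda_{\max}(G_t)\le1+Ct\varepsilon^{8/3}$.

If $\|U\|\ge1$, a top right singular vector $x$ of $U$ satisfies $|Wx|\le|h|$. Hence $\|U\|^2\le\max\{1,\lambda_{\max}(G)+|h|^2\}$. The same argument applies to $W$ and $-G$. This gives the stated bound, which stays below $\Lambda$ when $c$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gn}}

Work in a ball around $\theta_0$ on which $\|I-\alpha JJ^T\|$ is bounded by a constant below one. Let $\bar\xi_t$ be the running mean of the targets, and put
\[
u_t=h_t-\bar\xi_t,\qquad v_t=m_t-J_t^Tu_t .
\]
Then $v_0=0$, $|u_0|\le\varepsilon$ and $|\delta_t|\le C(|u_t|+|v_t|)$. Multiply the identity
\[
u_t=\beta_t(u_{t-1}+h_t-h_{t-1})+K_t(h_t-\xi_t)
\]
by $J_t^T$ and subtract it from \eqref{eq:filter}. The new observation cancels:
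\[
v_t=\beta_t\Big(v_{t-1}+(J_{t-1}-J_t)^Tu_{t-1}+J_t^T\big(J_t\delta_{t-1}-h_t+h_{t-1}\big)\Big).
\]
With $|\bar\xi_t-\bar\xi_{t-1}|\le2\varepsilon/(t+1)$, Taylor's formula gives
\begin{align*}
(t+1)|v_t|&\le t|v_{t-1}|+Ct\big(|u_{t-1}|^2+|v_{t-1}|^2\big),\\
u_t&=(I-\alpha J_{t-1}J_{t-1}^T)u_{t-1}+O\big(|v_{t-1}|+|\delta_{t-1}|^2+\varepsilon/(t+1)\big).
\end{align*}
Suppose that $|v_k|\le\varepsilon/(k+1)$ and $|u_k|\le A\varepsilon/(k+1)$ for $k<t$, where $A\ge1$. These recursions and \eqref{eq:conv} give, with $C$ independent of $A$,
\[
|u_t|\le\frac{C(\varepsilon+A^2\varepsilon^2)}{t+1},\qquad
|v_t|\le\frac{CA^2\varepsilon^2\log(t+2)}{t+1},\qquad
|\theta_t-\theta_0|\le CA\varepsilon\log(t+2).
\]
Take $A=\max(1,2C)$. If $\varepsilon\log(t+2)$ is below a small enough constant, then $\theta_t$ stays in the ball and both induction hypotheses hold at time $t$. \qed

\end{document}
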